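\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}_m}
\newcommand{\G}{\mathcal{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Img}{Im}

\title{\bf A Short Proof that Constant Rank and Metric Subregularity
Coincide for Affine Second-Order Cone Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.}
Chieu, Trang and Yen [arXiv:2604.00365] showed that the constant rank
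constraint qualification (CRCQ) and the metric subregularity constraint
qualification (MSCQ) are equivalent at each feasible point of an affine
second-order cone constraint. Their proof passes through a six-case
classification, Pataki's closedness criteria and a Hessian computation.
We give a direct proof that needs none of these and uses only textbook
convex analysis. Away from the vertex of the cone, the equivalence follows
from the concavity of one scalar function. At the vertex, either there is a
Slater point, or the feasible set is a subspace or half of one, in which
case CRCQ yields an error bound by Pythagoras' theorem. We then recover the
classification in a few lines.

\medskip
\noindent{\bf Key words.} Second-order cone; constant rank; metric
subregularity; error bound.}
\end{quote}

\section{Introduction}

In nonlinear programming, Janin's constant rank constraint qualification
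(CRCQ) \cite{J84} is satisfied by all affine constraints and implies the
local error bound known as the metric subregularity constraint qualification
(MSCQ). Andreani et al.\ \cite{AHMRS23} carried CRCQ over to second-order
cone and semidefinite programs. Their version combines a rank condition on
the faces of a reduced cone with the closedness of the cone $H(\bar x)$ of
vectors that are representable by multipliers at the point $\bar x$. Affine
constraints need not satisfy it.

Chieu, Trang and Yen \cite[Theorem 5.1]{CTY26} proved that CRCQ and MSCQ are
equivalent for the constraint $Ax+b\in\Q$, where $\Q$ is the second-order
cone. They characterize the rank condition, decide when $H(\bar x)$ is
closed by two theorems of Pataki \cite{P07}, and merge the answers into a
list of six cases. They then verify MSCQ along this list. For the converse,
they analyze the Hessian of the reduced constraint and deduce a rank-one
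factorization of $A$. We know of no other proof of the equivalence.

Error bounds for this constraint have also been studied independently of
CRCQ. Ng and Yang \cite{NY02} determined when a global bound exists. For
general convex inclusions with feasible set $\Omega$, Burke and Deng
\cite{BD09} characterized the local bound by two requirements at all nearby
feasible points: the identity $N_\Omega(x)=H(x)$ and a uniform bound on
multipliers. Huy et al.\ \cite{HHTT25} showed that the second requirement
can be dropped for smooth cones, which include $\Q$. Apart from
\cite{CTY26}, theirs is the closest result to the one proved here. When
$A\bar x+b=0$, however, the definition of CRCQ gives the identity only at
$\bar x$, and for general cones identities of this type do not imply error
bounds \cite{BBT00}.

The purpose of this paper is to prove the theorem of \cite{CTY26} directly,
for all $A$, $b$ and feasible $\bar x$, without using any of the results
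above. The main observation concerns the vertex when there is no Slater
point. There the distance to $\Omega$ is determined by finitely many linear
functionals. CRCQ provides a multiplier for each of them, and these
multipliers give the error bound. In particular, we never have to find out
\emph{when} $H(\bar x)$ is closed. Two known ideas enter this argument. The
first is that a subspace missing the interior of $\Q$ meets $\Q$ in at most
a ray; see \cite[Proposition 3.5]{HHTT25} or \cite{OSW24}. The second is
that finitely many normals give a uniform bound on multipliers, which goes
back to Hoffman \cite{H52}; see also Zheng and Ng \cite{ZN07} in the context
of constraint qualifications. Our contribution is the short proof obtained
by combining them.

Section 2 fixes the definitions and reproves two standard facts. Section 3
proves the equivalence. Section 4, which the equivalence does not depend on,
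recovers the classification of \cite{CTY26}. Section 5 comments on the scope
of the argument.

\section{Preliminaries}

Our notation follows \cite{CTY26}. For $m\ge1$ let
\[
\Q:=\{(y_0,y_r)\in\R\times\R^{m-1}\mid y_0\ge\|y_r\|\},\qquad
\bd^+(\Q):=\bd(\Q)\setminus\{0\}.
\]
We write $A^*$ for the transpose of $A$,
$K^*:=\{z\mid\la z,x\ra\le0\ \forall x\in K\}$ for the polar of a cone $K$,
$N_C(x):=\{z\mid\la z,u-x\ra\le0\ \forall u\in C\}$ for the normal cone to a
convex set $C$ at $x\in C$, and $t_+:=\max\{t,0\}$. We use four facts from
\cite{R70}:
\begin{itemize}
\item a convex set has a nonzero normal at each of its boundary points
(Corollary 11.6.1);
\item $K^{**}=\cl K$ for every nonempty convex cone $K$ (Section 14);
\item if $f$ is a finite convex function, then the subdifferential of
$x\mapsto f(Ax+b)$ is $A^*\partial f(Ax+b)$ (Theorem 23.9);
\item $\ri(\cl C)=\ri C$ for every convex set $C$ (Theorem 6.3; needed only
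in Section 4).
\end{itemize}

Throughout, $A\in\R^{m\times n}$ and $b\in\R^m$ are arbitrary, and $\Omega$
is the feasible set of
\begin{equation}\label{con}
g(x):=Ax+b\in\Q .
\end{equation}
Thus $\Omega=\{x\mid\phi(x)\ge0\}$, where
\[
\phi(x):=g_0(x)-\|g_r(x)\|
\]
is concave on $\R^n$ and smooth wherever $g_r(x)\neq0$. A \emph{Slater
point} is a point $\hat x$ with $\phi(\hat x)>0$, that is, with
$g(\hat x)\in\inte(\Q)$. For $x\in\Omega$ put
\[
H(x):=A^*\big[N_{\Q}(g(x))\big].
\]
If $y=g(x)\in\bd^+(\Q)$ and $\tilde y:=(-y_0,y_r)$, then
$N_{\Q}(y)=\R_+\tilde y$ and $\nabla\phi(x)=-A^*\tilde y/y_0$. Hence
\begin{equation}\label{Hbd}
H(x)=-\R_+\nabla\phi(x)\qquad\text{whenever } g(x)\in\bd^+(\Q).
\end{equation}

The \emph{natural reduction} rewrites \eqref{con} near $\bar x\in\Omega$ as
$\G(x)\in\mathcal C$, with
\[
(\G,\mathcal C):=\begin{cases}
(0,\{0\})&\text{if } g(\bar x)\in\inte(\Q),\\
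(\phi,\R_+)&\text{if } g(\bar x)\in\bd^+(\Q),\\
(g,\Q)&\text{if } g(\bar x)=0.
\end{cases}
\]
The conditions to be compared are the following \cite{AHMRS23,CTY26}.
\begin{itemize}
\item The \emph{facial constant rank (FCR) property} at $\bar x$: on some
neighborhood of $\bar x$, the function
$x\mapsto\dim\nabla\G(x)^*(F^\perp)$ is constant for each face $F$ of
$\mathcal C$.
\item \emph{CRCQ} at $\bar x$: the FCR property holds at $\bar x$, and
$H(\bar x)$ is closed.
\item \emph{MSCQ} at $\bar x$: for some $\kappa>0$ and all $x$ near $\bar x$,
\[
\dist(x,\Omega)\le\kappa\dist(g(x),\Q).
\]
\end{itemize}

Both parts of the next lemma are standard, and \cite{CTY26} uses versions of
them without proof. We include the proofs for completeness; the first is
Robinson's argument \cite{Rob75}.

\begin{Lemma}\label{std}
Let $\bar x\in\Omega$.
\begin{itemize}
\item[$(a)$] If there is a Slater point, then MSCQ holds at $\bar x$.
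\item[$(b)$] If MSCQ holds at $\bar x$, then $H(\bar x)=N_\Omega(\bar x)$.
\end{itemize}
\end{Lemma}

\begin{proof}
$(a)$ Let $\phi(\hat x)>0>\phi(x)$ and
$t:=-\phi(x)/(\phi(\hat x)-\phi(x))\in(0,1)$. By concavity,
$x+t(\hat x-x)\in\Omega$. Moreover $-\phi(x)\le\sqrt2\dist(g(x),\Q)$,
because $y\mapsto\|y_r\|-y_0$ is $\sqrt2$-Lipschitz and nonpositive on $\Q$.
Therefore
\[
\dist(x,\Omega)\le t\|\hat x-x\|
\le\frac{\sqrt2\,\|\hat x-x\|}{\phi(\hat x)}\dist(g(x),\Q),
\]
and the coefficient is bounded near $\bar x$.

$(b)$ The inclusion $H(\bar x)\subset N_\Omega(\bar x)$ is immediate from
the definitions. Let $h\in N_\Omega(\bar x)$ with $\|h\|\le1$, and put
$f:=\kappa\dist(\cdot,\Q)$. For $x$ near $\bar x$,
\[
\la h,x-\bar x\ra\le\dist(x,\Omega)\le f(g(x))-f(g(\bar x)).
\]
So $h$ is a subgradient of the convex function $f\circ g$ at $\bar x$, and
$h=A^*\lambda$ for some $\lambda\in\partial f(g(\bar x))$. Since $f$
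vanishes on $\Q$, we have $\lambda\in N_{\Q}(g(\bar x))$.
\end{proof}

\section{A Direct Proof of the Equivalence of CRCQ and MSCQ}

We first describe the feasible set in the one situation where its shape
matters.

\begin{Lemma}\label{shape}
Suppose that $b=0$ and that there is no Slater point. Then $(\ker A)^\perp$
has an orthonormal basis $e_1,\dots,e_k$ {\rm(}empty if $A=0${\rm)} such that
\[
\Omega=\ker A\qquad\text{or}\qquad\Omega=\ker A+\R_+e_1 .
\]
\end{Lemma}

\begin{proof}
The convex cone $K:=\Img(A)\cap\Q$ lies in $\bd(\Q)$. Any nonzero
$y,z\in K$ therefore satisfy
$\|y_r+z_r\|=y_0+z_0=\|y_r\|+\|z_r\|$. Equality in the triangle inequality
gives $z_r=ty_r$ with $t>0$, and so $z=ty$. Thus $K=\{0\}$, or
$K=\R_+Ae_1$ for a unit vector $e_1\perp\ker A$. It remains to note that
$\Omega=A^{-1}(K)$ and to complete the basis.
\end{proof}

\begin{Theorem}[{\cite[Theorem 5.1]{CTY26}}]\label{main}
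At every feasible point $\bar x$ of \eqref{con}, CRCQ holds if and only if
MSCQ holds.
\end{Theorem}

\begin{proof}
We follow the three cases in the definition of the natural reduction.

\smallskip
\emph{Case 1: $g(\bar x)\in\inte(\Q)$.} Here $\G=0$, $H(\bar x)=\{0\}$ and
$\bar x\in\inte(\Omega)$, so both conditions hold.

\smallskip
\emph{Case 2: $g(\bar x)\in\bd^+(\Q)$.} The set $H(\bar x)$ is closed by
\eqref{Hbd}, and the faces of $\R_+$ are $\{0\}$ and $\R_+$. So CRCQ says
that, on some neighborhood of $\bar x$, the gradient $\nabla\phi$ vanishes
either nowhere or everywhere.

If $\nabla\phi(\bar x)\ne0$, then CRCQ holds by continuity. MSCQ holds by
Lemma \ref{std}$(a)$, since $\bar x+t\nabla\phi(\bar x)$ is a Slater point
for small $t>0$.

If $\nabla\phi(\bar x)=0$, then concavity gives $\max\phi=\phi(\bar x)=0$.
Thus $\Omega$ is the set of maximizers of $\phi$, which near $\bar x$ is the
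zero set of $\nabla\phi$. Consequently, CRCQ is equivalent to
$\bar x\in\inte(\Omega)$, and this trivially implies MSCQ. Conversely, MSCQ
gives $N_\Omega(\bar x)=H(\bar x)=\{0\}$ by Lemma \ref{std}$(b)$ and
\eqref{Hbd}, so $\bar x\in\inte(\Omega)$.

\smallskip
\emph{Case 3: $g(\bar x)=0$.} After a translation, $\bar x=0$ and $b=0$.
The Jacobian $\nabla\G=A$ is constant, so CRCQ says only that
$H(0)=A^*[\Q^*]$ is closed. This follows from MSCQ by Lemma \ref{std}$(b)$.

For the converse, note that $H(0)^*=\{x\mid Ax\in\Q^{**}\}=\Omega$, whence
\begin{equation}\label{polar}
\cl H(0)=\Omega^* .
\end{equation}
Suppose that $H(0)$ is closed. By Lemma \ref{std}$(a)$ we may assume that
there is no Slater point. Take the basis of Lemma \ref{shape}, and let $S$
consist of the vectors $\pm e_1,\dots,\pm e_k$, with $+e_1$ left out when
$\Omega=\ker A+\R_+e_1$. By Pythagoras' theorem,
\begin{equation}\label{pyth}
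\dist(x,\Omega)^2=\sum_{h\in S}\big(\la h,x\ra_+\big)^2
\qquad\text{for all } x\in\R^n .
\end{equation}
Each $h\in S$ lies in $\Omega^*=H(0)$, so $h=A^*\lambda_h$ for some
$\lambda_h\in\Q^*$. If $q$ is the point of $\Q$ nearest to $Ax$, then
\[
\la h,x\ra=\la\lambda_h,Ax\ra\le\la\lambda_h,Ax-q\ra
\le\|\lambda_h\|\dist(Ax,\Q).
\]
Substituting this into \eqref{pyth}, we obtain
\[
\dist(x,\Omega)\le\Big(\sum_{h\in S}\|\lambda_h\|^2\Big)^{1/2}\dist(Ax,\Q)
\qquad\text{for all } x\in\R^n,
\]
which gives MSCQ.
\end{proof}

\section{Recovering the Characterization of CRCQ}

The explicit criterion of \cite{CTY26} now takes little extra work. It
involves the \emph{nondegeneracy condition} at $\bar x$, which asks that
$\Img(A)$ and the lineality space of the tangent cone to $\Q$ at $g(\bar x)$
together span $\R^m$. When $y=g(\bar x)\in\bd^+(\Q)$, that space is the
hyperplane $\tilde y^\perp$. Nondegeneracy then means $A^*\tilde y\ne0$,
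that is, $\nabla\phi(\bar x)\ne0$.

\begin{Theorem}[{\cite[Theorem 4.4]{CTY26}}]\label{list}
A point $\bar x\in\Omega$ satisfies CRCQ, or equivalently MSCQ, exactly in
the following situations:
\begin{itemize}
\item[$(i)$] $g(\bar x)\in\inte(\Q)$;
\item[$(ii)$] $g(\bar x)\in\bd^+(\Q)$ and $\bar x$ is nondegenerate;
\item[$(iii)$] $g(\bar x)\in\bd^+(\Q)$ and $\phi\equiv0$ near $\bar x$;
\item[$(iv)$] $g(\bar x)=0$ and $\Img(A)$ meets $\inte(\Q)$;
\item[$(v)$] $g(\bar x)=0$ and $\Img(A)\cap\Q=\{0\}$;
\item[$(vi)$] $g(\bar x)=0$ and $\Img(A)$ is the line spanned by some
$v\in\bd^+(\Q)$.
\end{itemize}
\end{Theorem}

\begin{proof}
For $g(\bar x)\ne0$, the claim is contained in Cases 1 and 2 above. Indeed,
when $\max\phi=0$, the relation $\bar x\in\inte(\Omega)$ means that
$\phi\equiv0$ near $\bar x$.

Now let $\bar x=0$ and $b=0$. Condition $(iv)$ says that there is a Slater
point, so it implies CRCQ by Lemma \ref{std}$(a)$ and Theorem \ref{main}. If
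$(iv)$ fails, Lemma \ref{shape} leaves two cases.

\smallskip
\emph{Case 1: $\Omega=\ker A$.} This is condition $(v)$. By \eqref{polar},
$\cl H(0)$ is a subspace. Hence $\cl H(0)=\ri(\cl H(0))\subset H(0)$, and
CRCQ holds.

\smallskip
\emph{Case 2: $\Omega=\ker A+\R_+e_1$.} Here $v:=Ae_1\in\bd^+(\Q)$, so
$(v)$ fails, and $(vi)$ means that $k=1$. If $k=1$, then $H(0)$ is a cone
containing the origin in the line $\R e_1$, and so it is closed. If
$k\ge2$, then $e_2\in\Omega^*=\cl H(0)$, and it suffices to show that
$e_2\notin H(0)$. Suppose that $e_2=A^*\lambda$ with $\lambda\in\Q^*$. Then
$\la\lambda,v\ra=\la e_2,e_1\ra=0$, so $\lambda\in N_{\Q}(v)$ and
$e_2\in H(e_1)$. But $e_1$ maximizes $\phi$, so $H(e_1)=\{0\}$ by
\eqref{Hbd}, a contradiction.
\end{proof}

The FCR property is automatic when $g(\bar x)=0$, and the closedness of
$H(\bar x)$ is automatic when $g(\bar x)\ne0$. Theorem \ref{list} therefore
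also gives the separate characterizations of these two properties in
\cite[Theorems 3.2 and 4.1]{CTY26}.

\begin{Example}
Take $Ax=(x_1,x_1,x_2)$, $b=0$ and $\bar x=0$, as in
\cite[Example 1]{AHMRS23}. Then $\Omega=\R_+e_1$ and
$S=\{-e_1,e_2,-e_2\}$, where $e_1,e_2$ is the standard basis of $\R^2$. As
we just saw, $e_2$ has no multiplier, so CRCQ fails. The error bound fails
in the same direction: for $x=(s,s^2)$ with $s>0$, we have
$\dist(x,\Omega)=s^2$, whereas
$\dist(Ax,\mathcal Q_3)\le\sqrt{s^2+s^4}-s\le s^3/2$.
\end{Example}

\section{Concluding Remarks}

The equivalence of CRCQ and MSCQ for \eqref{con} rests on two features of
the second-order cone. Near a nonzero boundary point it is described by one
smooth concave inequality, and every convex cone in its boundary is at most
a ray.

Products of cones lack these features, and the theorem does not extend to
them. For instance, the constraint
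$((1,1,x),x,-x)\in\mathcal Q_3\times\R_+^2$ on $\R$ has feasible set
$\{0\}$ and satisfies MSCQ with $\kappa=1$. Its reduced mapping is
$(1-\sqrt{1+x^2},\,x,\,-x)$, and the derivative of the first component
vanishes only at $0$. So the FCR property fails for the face
$\{0\}\times\R_+^2$ of $\R_+^3$. Our argument does not address whether CRCQ
implies MSCQ for nonlinear constraints, a question recorded in \cite{CTY26}.

\end{document}
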